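# The Price of Agnostic Clustering: Exact Moments versus Bounded Moments

Claude

*Autonomous unpublished manuscript*

Kothari and Steinhardt showed how to cluster a mixture of $k$ unknown Poincaré distributions in $\mathbb R^d$, with means $k^\gamma$ apart, from $\mathrm{poly}(k)\,d^{O(1/\gamma)}$ samples. Liu and Li later removed $1/\gamma$ from the exponent when the components are translates of a known distribution. We determine how much must be known for such an improvement.

Suppose the first $r$ moments of every component are exactly those of a standard Gaussian. We prove that statistical query algorithms need complexity $k^{\Omega(1/(r\gamma))}$. This holds even for translates of one strongly log-concave density that is known up to rotation and lies within a factor $1\pm k^{-\Omega(1)}$ of the Gaussian density everywhere. We give a matching algorithm, running in time $d^{O(1)}k^{O(1+1/(r\gamma))}$ when the radius of the mixture is polynomial in its separation.

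For isotropic components we find the leading constant: the sample exponent is $\frac1{2\gamma}\pm O(1)$. The bound of Kothari and Steinhardt can thus be improved to roughly its square root, and statistical query algorithms can go no further.

## 1 Introduction

Moment-based clustering algorithms use two kinds of information about the clusters. Some need only upper bounds on their moments, while others need the exact values. The first kind applies to more distributions, and the second is often faster.

Kothari and Steinhardt [KS17] gave an algorithm of the first kind, concurrently with related work in [HL18, DKS18]. A distribution is *$\sigma$-Poincaré* if $\operatorname{Var}f\le\sigma^2\,\mathbb E\|\nabla f\|^2$ for all smooth $f$. They proved that such distributions have sum-of-squares certificates of bounded moments. They used these to cluster at separation $k^\gamma$ from about $d^{1/\gamma}$ samples. Certificates are now also known for all subgaussian and all log-concave distributions [DHPT24, Sto26]. At polylogarithmic separation, these methods take quasi-polynomial time.

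Liu and Li [LL22] achieved polynomial time at polylogarithmic separation. Their components must be translates of one Poincaré distribution that the algorithm can sample, and they use about $\log k/\log\log k$ of its moments.

The closest lower bound is due to Diakonikolas, Kane, Pittas and Zarifis [DKPZ23]. They proved a statistical query bound of $d^{\Omega(1/\gamma)}$ for Gaussians with unknown covariance. Their means lie in a subspace of dimension $k^{2\gamma}$, which is concealed by shrinking the covariance there. If the covariance is known, principal component analysis (PCA) finds this subspace. Their argument therefore says nothing about the isotropic log-concave mixtures of Vempala and Wang [VW04], for which PCA followed by [KS17] uses $k^{1/\gamma+O(1)}$ samples. This leaves the following question:

> *How many moments must be known exactly before clustering takes polynomial time?*

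We show that no constant number is enough. Knowing $r$ moments divides the exponent by $\Theta(r)$.

### 1.1 Main Results and Applications

**Definition 1.1.** A *$(k,r,\Delta)$-mixture* is a uniform mixture of the laws of $\mu_1+Z_1,\dots,\mu_k+Z_k$ on $\mathbb R^d$ such that:

- each $Z_i$ is $2$-Poincaré;
- the moments of each $Z_i$ of order at most $r$ equal those of $\mathcal N(0,I)$;
- $\|\mu_i-\mu_l\|\ge\Delta$ for $i\ne l$.

Its *radius* is $\max_i\|\mu_i\|$. We always write $\Delta=k^\gamma$.

Any other constant could replace $2$. For $r=2$ the moment condition is isotropy, so by the recent dimension-free Poincaré bound (see [BK26]) this setting covers isotropic log-concave components.

Our lower bounds are in the statistical query (SQ) model [FGRVX17]. An algorithm submits a function $q:\mathbb R^d\to[0,1]$. The oracle $\mathrm{VSTAT}(n)$ returns $\bar q=\mathbb E q$ up to an adversarial error of $\max\{1/n,\sqrt{\bar q(1-\bar q)/n}\}$, which is the accuracy that $n$ samples provide.

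Let $P^U$ be the image of a mixture $P$ under a Haar-random rotation $U$. We call $P$ *$(n,L)$-hard* if every algorithm that knows $P$ and makes $L$ queries to $\mathrm{VSTAT}(n)$ for $P^U$ fails in both of the following senses:

- it has advantage $o(1)$ in distinguishing $P^U$ from a single spherical Gaussian;
- if it outputs $k$ points, then with probability $1-o(1)$ none is within $\Delta/4$ of any mean.

**Theorem 1.2.** *There is a constant $c>0$ such that the following holds. Let $k$ be large, $\Delta=k^\gamma\ge\log k$, and $2\le r\le c/\gamma$. Then there is a $(k,r,\Delta)$-mixture, of radius at most $2\Delta$ and dimension at most $k$, that is*
$$\big(k^{c/(r\gamma)},\;2^{\Delta^3}\big)\text{-hard}.$$
*Its components are translates of one density $e^{-V}$. At every point, $e^{-V}$ is within a factor $1\pm k^{-c}$ of the standard Gaussian density, and $\|\nabla^2V-I\|_{\rm op}\le k^{-c}$.*

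The algorithm of [LL22] would cluster this instance in polynomial time, for $\Delta\ge\log^2k$, if it could sample the centered component. Withholding only the orientation of that component makes the problem hard.

Our second result shows that the dependence on $r$ is correct.

**Theorem 1.3.** *Let $\log^2k\le\Delta\le k$, and consider a $(k,r,\Delta)$-mixture of radius at most $R\le k^{O(1)}$. For every integer $1\le s\le\min\{r/2,1/\gamma\}$, there is an algorithm using*
$$\big(d\,R^s\,k^{1/(s\gamma)}\big)^{O(1)}$$
*samples and time that, with probability $0.9$, finds every mean to error $1/k$.*

If $R\le\Delta^{O(1)}$, as [LL22] also assume for Poincaré mixtures, the best choice of $s$ gives $d^{O(1)}k^{O(1+1/(r\gamma))}$. For $r\le\gamma^{-1/2}$, the same bound holds at any polynomial radius. The components may be unknown and all different.

**Isotropic components.** Here we can determine the leading constant.

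**Theorem 1.4.** *Fix $0<\gamma\le1/20$ and let $k$ be large.*

*(a) The means of a $(k,2,k^\gamma)$-mixture of radius $k^{O(1)}$ can be found to error $O_\gamma(1)$, with probability $0.9$, in polynomial time from $d^{O(1)}k^{1/(2\gamma)+O(1)}$ samples.*

*(b) For even $k$, some $(k,3,k^\gamma)$-mixture of radius $k^\gamma$ in dimension $k/2$ is $\big(k^{1/(2\gamma)-8},\,2^{k^{\gamma^2}}\big)$-hard. Its components are translates of one strongly log-concave density.*

**Applications.** Theorems 1.2 and 1.3 locate the boundary of polynomial time at polylogarithmic separation.

**Corollary 1.5.** *Let $\Delta=\log^Ck$ with $C\ge2$ fixed, let the radius be at most $2\Delta$, and let $d\le k$. Then $(k,r,\Delta)$-mixtures can be clustered in time $k^{O(1+\log k/(r\log\log k))}$. If $r=o(\log k/\log\log k)$, no SQ algorithm succeeds with polynomially many queries to $\mathrm{VSTAT}(\mathrm{poly}(k))$. For isotropic strongly log-concave components, the SQ complexity is $k^{\Omega(\log k/\log\log k)}$.*

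### 1.2 Proof Sketch and Technical Contributions

#### 1.2.1 Sketch of Theorems 1.2 and 1.4(b)

Knowing $r$ moments of the noise reveals $r$ moments of the means. We make these uninformative by taking the means to be a Gaussian $r$-design in dimension $d=k^{\Theta(1/r)}$. The design property then forces the $j$th moment tensor of the means, for $j>r$, to have Frobenius norm about $\Delta^jk^{-\Omega(1)}$. This remains small up to order $t=\Theta(1/\gamma)$, which may be far larger than $r$. A tiny change to the noise therefore cancels all these moments. After a random rotation, the uncancelled moments are visible only at accuracy $d^{-\Omega(t)}$.

Moment matching under a hidden rotation comes from [DKS17]. Bounding each Hermite degree separately, without a $\chi^2$ bound, comes from [DKRS23]. Our construction differs in having no hidden subspace: the means span the whole space, and the shape of the noise hides them.

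A small perturbation of the density cannot give the sharp constant. For Theorem 1.4(b) we place the means on the coordinate axes and perturb every coordinate independently. The noise is then far from Gaussian in total variation, but it is still strongly log-concave.

#### 1.2.2 Sketch of Theorem 1.3

Following [LL22], we take differences of samples and use iterated projections to find the span of the tensors $(\mu_i-\mu_l)^{\otimes s}$. This consumes $2s$ exact moments and raises the separation from $\Delta$ to about $\Delta^s$. Liu and Li continue until a norm test suffices. We stop when the exact moments run out and prove that the lifted noise still has sum-of-squares moment certificates. One semidefinite program of degree $O(1/(s\gamma))$ then identifies the same-cluster pairs.

### 1.3 Open Problems

Our lower bounds apply to SQ algorithms and not to all efficient algorithms.

**Open Question 1.6.** Does the hardness in Theorem 1.2 follow from a standard cryptographic assumption?

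We have also not matched the constants beyond isotropy.

**Open Question 1.7.** For fixed $r\ge4$, what is the leading constant of the sample exponent as $\gamma\to0$?

## 2 Preliminaries

**Notation.** The standard Gaussian density is $\varphi$, and $g,g'$ are independent standard Gaussian vectors. Norms $\|\cdot\|_{L^q}$ are taken under $\varphi$. For a power series $F$, we write $F_j$ for its part of degree $j$ and $F_{\le t}$ for its truncation. The number $k$ is always sufficiently large. Statements taken from other papers are labelled Facts.

**Tensors and norms.** A form of degree $j$ can be written as $f(\xi)=\langle A,\xi^{\otimes j}\rangle$ with $A$ symmetric. Put $\|f\|_F=\|A\|_F$. The *nuclear norm* $\|f\|_*$ is the least $\sum|c_a|$ over representations $f=\sum c_a\langle u_a,\xi\rangle^j$ with unit vectors $u_a$. We have $\|f\|_F\le\|f\|_*$. For forms of total degree $j$,
$$\Big\|\prod f_a\Big\|_F\le\prod\|f_a\|_F,\qquad \Big\|\prod f_a\Big\|_*\le e^j\prod\|f_a\|_*. \tag{2.1}$$
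The second inequality follows from $j^j\le e^jj!$ and the polarization identity
$$\prod_{a\le j}\langle u_a,\xi\rangle=\frac1{j!}\,\mathbb E_{\epsilon\in\{\pm1\}^j}\Big[\epsilon_1\cdots\epsilon_j\Big\langle\sum_a\epsilon_au_a,\xi\Big\rangle^j\Big].$$

### 2.1 The Hermite Transform

For a signed measure $Q=f\varphi$ with $f\in L^2$, define
$$\Phi_Q(\xi)=\int e^{\langle\xi,x\rangle-\|\xi\|^2/2}\,dQ(x).$$
Then $\Phi_Q=\sum c_\alpha\xi^\alpha$ exactly when $f=\sum c_\alpha\mathrm{He}_\alpha$. The Hermite component of $f$ of degree $j$ has norm $\sqrt{j!}\,\|(\Phi_Q)_j\|_F$. Translating $Q$ by $\mu$ multiplies $\Phi_Q$ by $e^{\langle\mu,\xi\rangle}$. For even $j$,
$$\mathbb E\langle g,g'\rangle^j=(j-1)!!\,d(d+2)\cdots(d+j-2)\le j!\,d^{j/2}. \tag{2.2}$$

We also use a *crude bound*, obtained by expanding in Hermite polynomials. If $f$ has degree at most $r\le d$ in at most $d$ variables, then $f$ and its first two derivatives are at most $d^{O(r)}\|f\|_{L^2}$ on the ball of radius $3\sqrt d$.

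**Fact 2.1** (Hypercontractivity; see [O14]). *For a scalar or vector-valued polynomial $f$ of degree at most $t$ and for $q\ge2$, we have $\|f\|_{L^q}\le(q-1)^{t/2}\|f\|_{L^2}$.*

### 2.2 Basic Poincaré and Sum-of-Squares Facts

**Fact 2.2** (see [BL76] and [KS17, §3]). *A density $e^{-V}$ with $\nabla^2V\succeq\sigma^{-2}I$ is $\sigma$-Poincaré, and its marginals are strongly log-concave with the same constant. Being $\sigma$-Poincaré is preserved by products and by $1$-Lipschitz maps. It implies $\Pr[|\langle u,X-\mathbb EX\rangle|\ge z]\le6e^{-z/\sigma}$ for unit $u$.*

For polynomials, $f\preceq h$ means that $h-f$ is a sum of squares. Nonnegative quadratic forms and nonnegative binary forms are sums of squares, and Cauchy–Schwarz holds for $\preceq$. Such inequalities between sums of squares can be multiplied. A form $f$ of even degree $T$ satisfies $f(v)\preceq\|f\|_F\|v\|^T$.

## 3 Hiding a Mixture

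Throughout Sections 3 and 4, $p$ is an even integer and
$$2\le r\le t\le\log k\le\Delta,\qquad \Delta^{10}\le d\le k,\qquad \log^3k\le p\le\Delta^4. \tag{3.1}$$
Put $\theta=\Delta/\sqrt d$. The null distribution is $P_0=\mathcal N(0,(1+\theta^2)I)$. Its transform is $\Psi(\xi)=e^{\theta^2\|\xi\|^2/2}=\mathbb E\,e^{\langle\theta g,\xi\rangle}$. By (2.2),
$$\sqrt{j!}\,\|\Psi_j\|_F\le(\Delta^4/d)^{j/4}. \tag{3.2}$$

### 3.1 Random Rotations

Define the *visibility* of degree $j$ in a power series $F$ by
$$\operatorname{vis}_j(F)=\sqrt{j!}\,\min\big\{\|F_j\|_F,\ (pj/d)^{j/4}\|F_j\|_*\big\}.$$

**Lemma 3.1.** *Let $P$ be a mixture whose $k$ means have norm at least $\Delta/2$. Let $Q$ be a signed measure with $\|P-Q\|_1\le e^{-p/4}$ whose transform $F$ satisfies $F_{\le t}=\Psi_{\le t}$. Suppose that*
$$\sum_{j>t}\operatorname{vis}_j(F)\le\tau/4,\qquad (16\Delta^4/d)^{(t+1)/4}\le\tau\le1/100.$$
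*Then $P$ is $(\tau^{-2}/100,\,2^p)$-hard.*

*Proof.* Fix a query $q$. Let $H_j$ be its $j$th Hermite tensor, with entries $\mathbb E_\varphi[q\,\mathrm{He}_\alpha]$, so that $\|H_j\|_F\le\sqrt{j!}\,\|q\|_{L^2}$. If $A_j$ is the tensor of $F_j$, then
$$\int q\,dQ^U=\sum_j\langle H_j,U^{\otimes j}A_j\rangle.$$
For independent uniform unit vectors $u,u'$, Cauchy–Schwarz gives
$$\mathbb E\langle H_j,u^{\otimes j}\rangle^p=\langle H_j^{\otimes p},\mathbb E u^{\otimes pj}\rangle\le\|H_j\|_F^p\big(\mathbb E\langle u,u'\rangle^{pj}\big)^{1/2}\le\|H_j\|_F^p\,(pj/d)^{pj/4}.$$
So the $j$th term has $L^p$ norm, over $U$, at most $\operatorname{vis}_j(F)\|q\|_{L^2}$.

The terms with $j\le t$ agree with those of $P_0$. By (3.2), the remaining terms of $P_0$ contribute at most $\frac\tau4\|q\|_{L^2}$. Markov's inequality now shows that, except with probability $e^{-p}$,
$$\Big|\int q\,dQ^U-\mathbb E_{P_0}q\Big|\le\tau\|q\|_{L^2}. \tag{3.3}$$

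We check that, when (3.3) holds, $a=\mathbb E_{P_0}q$ is a valid answer for $\bar q=\mathbb E_{P^U}q$. Replacing $q$ by $1-q$ at the outset if necessary, assume $a\le1/2$. Note that $\tau^2\ge e^{-\log^2k}\ge e^{-p/4}$.

Comparing densities gives $\varphi\le2P_0$ wherever $\|x\|^2\ge d(1-\Delta^{-2})$. The complementary region has $\varphi$-measure at most $e^{-d/(4\Delta^4)}\le\tau^2$. Hence $\|q\|_{L^2}^2\le2a+\tau^2$, and
$$|\bar q-a|\le\tau\sqrt{2a}+2\tau^2.$$
This implies $\bar q\le3/4$ and $a\le2\bar q+6\tau^2$. Therefore $|\bar q-a|\le2\tau\sqrt{\bar q}+6\tau^2$, which is within the tolerance of $\mathrm{VSTAT}(\tau^{-2}/100)$.

Now fix the algorithm's coins and answer every query according to $P_0$. This transcript does not depend on $U$. It is valid for $P^U$ except with probability $(2/e)^p$. Finally, a fixed ball of radius $\Delta/4$ contains $U\mu_i$ only if $U\mu_i$ lies in a fixed cap of angular radius $\pi/6$. That has probability at most $e^{-3d/8}=o(k^{-2})$. ∎

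### 3.2 Realizing a Polynomial by a Log-Concave Density

The noise we design will first be a signed measure. The next lemma makes it a log-concave distribution while keeping its first $r$ moments exact.

**Lemma 3.2.** *Let $N$ be a polynomial of degree at most $t$ in at most $d$ variables, with $N_{\le r}=1$. Let $1/k\le\epsilon=o(1)$, and suppose that $\|N_j\|_F\le\epsilon\,(8t\sqrt p)^{-t}$ for all $j\ge1$. Then there is a probability density $\nu=(1+\tilde h)\varphi$ such that:*

1. *its first $r$ moments are those of $\varphi$;*
2. *$|\tilde h|$, $\|\nabla\tilde h\|$ and $\|\nabla^2\tilde h\|_{\rm op}$ are $O(\epsilon)$ everywhere;*
3. *it is within $e^{-p/3}$, in $L^1$, of the signed measure with transform $N$.*

*In particular, $-\nabla^2\log\nu=I+O(\epsilon)$, and $\nu$ is $2$-Poincaré.*

*Proof.* Let $(1+h)\varphi$ have transform $N$, and put $S=\sum_{l=0}^t\|\nabla^lh\|_F^2$. Since $\nabla^{t+1}h=0$, Cauchy–Schwarz gives
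$$\|\nabla S\|\le2S,\qquad\|\nabla^2S\|_{\rm op}\le4S.$$
Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals $1$ on $[0,1]$ and $0$ on $[2,\infty)$. Then $h_1=h\,\chi(S/\epsilon^2)$ satisfies the bounds in item 2.

Differentiating the Hermite expansion gives
$$\mathbb E_\varphi S=\sum_{j\ge1}j!\,\|N_j\|_F^2\sum_{l\le j}\frac{j!}{(j-l)!}\le6\,(t!)^2\epsilon^2(8t\sqrt p)^{-2t}.$$
By Fact 2.1, $\|\sqrt S\|_{L^p}\le\epsilon/e$. Consequently
$$\|h-h_1\|_{L^2}^2\le\mathbb E_\varphi\big[S\,\mathbf 1_{S>\epsilon^2}\big]\le\epsilon^2\,\mathbb E_\varphi(S/\epsilon^2)^{p/2}\le e^{-p}.$$

It remains to restore the low moments. Let $\Pi$ be the orthogonal projection onto polynomials of degree at most $r$, and let $\psi(x)=\chi(\|x\|^2/4d)$. For such a polynomial $f$, Hölder's inequality and Fact 2.1 give
$$\|(1-\psi)f\|_{L^2}\le e^{-d/8}3^{r/2}\|f\|_{L^2}\le\tfrac12\|f\|_{L^2}.$$
So $f\mapsto\Pi(\psi f)$ has an inverse of norm at most $2$. Since $\Pi h=0$, there is an $f$ with $\Pi(\psi f)=\Pi h_1$ and $\|f\|_{L^2}\le2e^{-p/2}$. By the crude bound, $\psi f$ and its first two derivatives are at most $d^{O(r)}e^{-p/2}\le1/k$. Take $\tilde h=h_1-\psi f$. ∎

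## 4 Constructing Hard Mixtures

### 4.1 The Case of Arbitrary $r$

We need a well-separated Gaussian design with equal weights. The proof is deferred to Appendix A.

**Lemma 4.1.** *There is a constant $C_0$ such that, if (3.1) holds and $k\ge d^{C_0r}$, there are $y_1,\dots,y_k\in\mathbb R^d$ whose empirical moments of order at most $r$ are those of $\varphi$, with*
$$\tfrac12\sqrt d\le\|y_i\|\le2\sqrt d,\qquad\|y_i-y_l\|\ge\sqrt d\quad(i\ne l).$$

*Proof of Theorem 1.2.* Increase $r$ by one if necessary so that it is even. Set
$$d=\lfloor k^{1/(C_0r)}\rfloor,\qquad t=\Big\lfloor\frac{r\log d}{100\log\Delta}\Big\rfloor,$$
and let $p$ be the least even integer above $\Delta^3$. If $c$ is small, then $d\ge\Delta^{100}$. Hence (3.1) holds, $d^r=k^{\Theta(1)}$, and $t=\Theta(1/\gamma)$.

**The means.** Let $\mu_i=\theta y_i$ and $M(\xi)=\frac1k\sum_ie^{\langle\mu_i,\xi\rangle}$. Then $M_{\le r}=\Psi_{\le r}$. We have $\|M_j\|_*\le(2\Delta)^j/j!$ for all $j$. The same bound holds for $\Psi_j$ when $j\le t$, because $\mathbb E\|g\|^j\le(d+j)^{j/2}$.

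Let $\mu,\mu'$ be independent, uniformly chosen means. For $j>r$, the design property and (2.2) give
$$(j!)^2\|M_j\|_F^2=\mathbb E\langle\mu,\mu'\rangle^j\le(2\Delta)^{2(j-r)}\,\mathbb E\langle\mu,\mu'\rangle^r\le(2\Delta)^{2j}\,r!\,d^{-r/2}.$$
Together with (3.2), this yields
$$\|(\Psi-M)_j\|_F\le2(2\Delta)^jd^{-r/4}\quad\text{for all }j. \tag{4.1}$$

**The noise.** Define
$$N=(\Psi/M)_{\le t}=1+\Big((\Psi-M)\sum_{l\ge0}(1-M)^l\Big)_{\le t}.$$
Then $N_{\le r}=1$. For $1\le b\le t$, the form $N_b$ is a signed sum of the products $(\Psi-M)_{b_0}M_{b_1}\cdots M_{b_l}$ over the $2^{b-1}$ compositions of $b$. By (2.1) and (4.1),
$$\|N_b\|_F\le(4\Delta)^bd^{-r/4},\qquad\|N_b\|_*\le(4e\Delta)^b.$$
Since $(4\Delta)^t(8t\sqrt p)^t\le\Delta^{6t}\le d^{r/8}$, Lemma 3.2 applies with $\epsilon=d^{-r/8}=k^{-\Omega(1)}$. Let $\nu$ be the resulting density, and let $P$ be the uniform mixture of its translates by the $\mu_i$. This mixture has all the structural properties claimed.

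**Hardness.** The mixture $P$ is within $e^{-p/3}$ of the signed measure with transform $F=MN$, and $F_{\le t}=\Psi_{\le t}$. Using $j!/(j-b)!\le\binom jbt^b$ for $b\le t$, we get for $j>t$
$$\|F_j\|_*\le e^j\sum_{b\le t}\frac{(2\Delta)^{j-b}}{(j-b)!}(4e\Delta)^b\le\frac{e^j(2\Delta+4et\Delta)^j}{j!}\le\frac{\Delta^{3j}}{j!}.$$
Since $j!\ge j^{j/2}$, it follows that
$$\operatorname{vis}_j(F)\le(\Delta^{16}/d)^{j/4}\le d^{-j/5}.$$
Lemma 3.1 applies with $\tau=d^{-t/5}=k^{-\Omega(1/(r\gamma))}$. ∎

### 4.2 The Isotropic Case

*Proof of Theorem 1.4(b).* Set $d=k/2$, $r=3$ and $t=\lfloor1/\gamma\rfloor-10$, so that $\Delta^{t+10}\le2d$. Let $p$ be the least even integer above $\Delta^{1/t}$; note that $p\ge k^{\gamma^2}$. Then (3.1) holds. In this proof, constants may depend on $t$.

Take the means $\pm\Delta e_1,\dots,\pm\Delta e_d$. Then $M=1+E$, where $E=\frac1d\sum_i(\cosh(\Delta\xi_i)-1)$. Define
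$$A(z)=\Big(\exp\Big(-\frac{\cosh(\Delta z)-1-\Delta^2z^2/2}{d}\Big)\Big)_{\le t},\qquad B(\xi)=\Big(\frac{e^E}{1+E}\Big)_{\le t}.$$
Up to degree $t$, the product $\prod_iA(\xi_i)$ equals $\Psi e^{-E}$. Hence
$$F=M\cdot\prod_iA(\xi_i)\cdot B\qquad\text{satisfies}\qquad F_{\le t}=\Psi_{\le t}.$$

**The noise.** Both $A$ and $B$ equal $1$ up to degree three. For $j\ge1$, the coefficient of $z^j$ in $A$ is $O(\Delta^j/d)$. Also $\|E_l\|_F\le\Delta^l/\sqrt d$, and $e^E/(1+E)$ has no term linear in $E$. So $\|B_j\|_F=O(\Delta^j/d)$ as well.

These quantities are $O(\Delta^{-10})$, while $(8t\sqrt p)^t=O(\sqrt\Delta)$. Lemma 3.2, with $\epsilon=\Delta^{-9}$, therefore realizes $A(\sqrt2z)$ by a density $\nu'$ on $\mathbb R$, and $B(\sqrt2\xi)$ by a density $\nu''$ on $\mathbb R^d$. Let
$$Z=(Z'+Z'')/\sqrt2,\qquad Z'\sim(\nu')^{\otimes d}\text{ and }Z''\sim\nu''\text{ independent}.$$
By Fact 2.2, $Z$ is strongly log-concave and $2$-Poincaré. Its first three moments are Gaussian.

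Let $P$ be the mixture of the translates of $Z$. We have $\Phi_Z(\xi)=\Phi_{Z'}(\xi/\sqrt2)\,\Phi_{Z''}(\xi/\sqrt2)$, and the same identity holds for signed measures. Thus $P$ is within $(1+e^{-p/3})^{d+1}-1\le e^{-p/4}$ of the signed measure with transform $F$.

**Hardness.** For a power series, define
$$\Big|\sum c_\alpha\xi^\alpha\Big|_\lambda=\sum\lambda^{|\alpha|}\sqrt{\alpha!}\,|c_\alpha|.$$
This norm is multiplicative over disjoint sets of variables. Multinomial coefficients with three parts and total $j$ are at most $3^j$, so $|f_1f_2f_3|_\lambda\le\prod_a|f_a|_{2\lambda}$. For $x=\lambda\Delta\ge1$,
$$|M|_{2\lambda}\le e^{O(x^2)},\qquad\Big|\prod_iA(\xi_i)\Big|_{2\lambda}\le\big(1+O(x^t/d)\big)^d,\qquad|B|_{2\lambda}=O(x^t).$$
Therefore
$$|F|_\lambda\le\exp\big(O((\lambda\Delta)^t)\big). \tag{4.2}$$

Let $|\alpha|=j$, and let $w$ be a standard Gaussian on the at most $j$ coordinates in the support of $\alpha$. Integration by parts gives $\xi^\alpha=\frac1{j!}\mathbb E[\mathrm{He}_\alpha(w)\langle w,\xi\rangle^j]$. Since $\mathbb E\|w\|^{2j}\le(3j)^j$, Cauchy–Schwarz gives $\sqrt{j!}\,\|\xi^\alpha\|_*\le3^j\sqrt{\alpha!}$. Hence
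$$\operatorname{vis}_j(F)\le\min\big\{1,(81pj/d)^{j/4}\big\}\,|F_j|_1.$$

Put $J=\Delta^{t+1}$. Taking $\lambda=1/\Delta$ in (4.2) shows that
$$\operatorname{vis}_j(F)\le O(1)\,(81\Delta^4pj/d)^{j/4}.$$
For $t<j\le J$ these bounds decrease geometrically, because $\Delta^4pJ/d=o(1)$. Taking $\lambda=2$ shows that the degrees above $J$ contribute at most $2^{-J}e^{O(\Delta^t)}\le2^{-J/2}$.

Lemma 3.1 now applies with $\tau=(\Delta^5/d)^{(t+1)/4}$. Since $\Delta^{t+1}\le k$ and $t+1>1/\gamma-10$, we get $\tau^{-2}/100\ge k^{1/(2\gamma)-8}$. ∎

## 5 Clustering with $r$ Exact Moments

We now prove Theorem 1.3. Give each sample $x_a$ an independent standard Gaussian vector $g_a$. For $a\ne b$, put
$$\zeta_{ab}=\big((x_a+\mathrm ig_a)-(x_b+\mathrm ig_b)\big)/\sqrt2.$$
If $x_a$ and $x_b$ come from components $i$ and $l$, then
$$\zeta_{ab}=\delta_{il}+W,\qquad\delta_{il}=(\mu_i-\mu_l)/\sqrt2.$$
Viewed in $\mathbb R^{2d}$, the noise $W$ is $2$-Poincaré. Its first $r$ moments are those of $g+\mathrm ig'$, whose law is invariant under multiplication by a phase. Therefore
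$$\mathbb E\,W^{\otimes j}=0\quad\text{and}\quad\mathbb E\,\zeta_{ab}^{\otimes j}=\delta_{il}^{\otimes j}\qquad(1\le j\le r). \tag{5.1}$$
All pairings with complex tensors below are bilinear.

### 5.1 Certificates for the Lifted Noise

The next lemma carries out the usual iteration of $L^q$ Poincaré inequalities (see [AW15]) within sum-of-squares.

**Lemma 5.1.** *Let $1\le j\le r$, and let $f=\operatorname{Re}\langle V,W^{\otimes j}\rangle$ for a real tensor $V$. Then $\mathbb Ef^2\le(3j)^{2j}\|V\|_F^2$. If $T\ge2$ is a power of two, then, as polynomials in $V$,*
$$\mathbb E f^T\preceq(12jT)^{jT}\|V\|_F^T.$$

*Proof.* For a polynomial $F(W,V)$, the quantity $4\,\mathbb E\|\nabla_WF\|^2-\operatorname{Var}F$ is a nonnegative quadratic form in the coefficients of $F(\cdot,V)$. It is therefore a sum of squares in $V$.

Let $h$ be a vector-valued polynomial in $W$ that is linear in $V$. Let $[h]_q$ be the least $B$ with $\mathbb E\|h\|^q\preceq B^q\|V\|_F^q$. For a power of two $q\ge4$, apply the preceding observation to $\|h\|^{q/2}$ and use Cauchy–Schwarz:
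$$\mathbb E\|h\|^q\preceq\big(\mathbb E\|h\|^{q/2}\big)^2+q^2\,\mathbb E\big[\|h\|^{q-2}\|\nabla h\|_F^2\big].$$
The binary form $y^{q/2}+z^{q/2}-y^{q/2-1}z$ is nonnegative. Substituting $y=\|h\|^2$ and $z=2q^2\|\nabla h\|_F^2$ bounds the last term by
$$\tfrac12\mathbb E\|h\|^q+\tfrac12(\sqrt2q)^q\,\mathbb E\|\nabla h\|_F^q.$$
Rearranging gives
$$[h]_q\le2^{1/q}[h]_{q/2}+\sqrt2\,q\,[\nabla h]_q.$$
If $\mathbb Eh=0$, then also $[h]_2\le2[\nabla h]_2$. Unrolling the recursion over powers of two yields
$$\max_{q\le T}[h]_q\le8T\max_{q\le T}[\nabla h]_q.$$

By (5.1), each of $f,\nabla f,\dots,\nabla^{j-1}f$ has mean zero. The top derivative is constant in $W$ and has norm at most $2^{j/2}j!\,\|V\|_F$. Applying the last inequality $j$ times gives the second claim. Applying $[h]_2\le2[\nabla h]_2$ instead gives the first. ∎

Expanding $(\delta_{il}+W)^{\otimes j}$ and using the first claim, we obtain for $j\le2s$
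$$\big(\mathbb E(\operatorname{Re}\langle V,\zeta_{ab}^{\otimes j}\rangle)^2\big)^{1/2}\le(\sqrt2R+3j)^j\|V\|_F\le(2R)^j\|V\|_F. \tag{5.2}$$

### 5.2 Finding the Lift

Put $\kappa=(kR)^{-21}$. The next step is the iterated projection of [LL22]. We check that it needs only $2s$ exact moments.

**Lemma 5.2.** *With $(dkR^s)^{O(1)}$ samples and time, and with probability $0.99$, one can find a linear map $\Gamma$ on $(\mathbb R^d)^{\otimes s}$ such that:*

- *$\Gamma$ has at most $k^2$ rows, and they are orthonormal;*
- *every $\delta_{il}^{\otimes s}$ is within $\kappa(2R)^{-s}$ of its row space;*
- *$\Gamma\zeta^{\otimes s}$ can be evaluated in time $\mathrm{poly}(d,k)$.*

*Proof.* Start with $\Gamma_0=1$. Given $\Gamma_{j-1}$, let $A=I_d\otimes\Gamma_{j-1}$. By (5.1), for a random pair,
$$K=\mathbb E\operatorname{Re}\big[(A\zeta^{\otimes j})(A\zeta^{\otimes j})^\top\big]=k^{-2}\sum_{i,l}(A\delta_{il}^{\otimes j})(A\delta_{il}^{\otimes j})^\top.$$
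This matrix has size at most $dk^2$ and rank at most $k^2$. By (5.2) and Chebyshev's inequality, $(dkR^s/\eta)^{O(1)}$ fresh pairs estimate it to operator-norm error $\eta$.

Let the rows of $\Pi$ be the top $k^2$ eigenvectors of the estimate (all of them, if there are fewer). Set $\Gamma_j=\Pi A$. A unit vector $v$ orthogonal to these eigenvectors satisfies $v^\top Kv\le2\eta$. So the largest distance $\epsilon_j$ from any $\delta_{il}^{\otimes j}$ to the row space of $\Gamma_j$ obeys
$$\epsilon_j\le2R\,\epsilon_{j-1}+k\sqrt{2\eta}.$$
A choice $\eta=(kR^s)^{-O(1)}$ makes $\Gamma=\Gamma_s$ accurate enough. It is evaluated by the recursion $\Gamma_j\zeta^{\otimes j}=\Pi(\zeta\otimes\Gamma_{j-1}\zeta^{\otimes(j-1)})$. ∎

### 5.3 Proving Theorem 1.3 via a Pair Relaxation

Let $T\ge2$ be the least power of two with $\Delta^{sT}\ge\kappa^{-9}$. Then $T=O(1/(s\gamma))$, and so $24sT\le\Delta^{2/3}$. Put $B=(12sT)^s$. Draw $n=d^{O(1)}k^{O(T)}$ fresh samples, and let
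$$Y_{ab}=\operatorname{Re}\,\Gamma\zeta_{ab}^{\otimes s}.$$
Call a pair *internal* if both samples come from the same component, and *crossing* otherwise. Solve the following semidefinite program, which has size $\mathrm{poly}(n)$:
$$\max_{w_{ab}\in[0,1]}\ \sum_{a\ne b}w_{ab}\qquad\text{subject to}\qquad\frac1{n^2}\sum_{a\ne b}w_{ab}\langle Y_{ab},v\rangle^T\preceq\frac{2B^T}{\kappa}\|v\|^T. \tag{5.3}$$

**Internal pairs are kept.** For an internal pair, Lemma 5.1 with $V=\Gamma^\top v$ gives $\mathbb E\langle Y_{ab},v\rangle^T\preceq B^T\|v\|^T$. Applied to each coordinate with exponent $2T$, it also gives
$$\mathbb E\|Y_{ab}\|^{2T}\le k^{2T}(24sT)^{2sT}=k^{O(T)}.$$
Disjoint pairs are independent. So the tensor $n^{-2}\sum_{\rm internal}Y_{ab}^{\otimes T}$ has mean squared Frobenius deviation at most $k^{O(T)}/n$. With probability $0.99$, therefore,
$$n^{-2}\sum_{\rm internal}\langle Y_{ab},v\rangle^T\preceq2B^T\|v\|^T.$$

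Take an optimal $w$, raise its internal weights to $1$, and multiply its crossing weights by $1-\kappa$. The result is still feasible. By optimality,
$$\sum_{\rm internal}(1-w_{ab})\le\kappa n^2. \tag{5.4}$$

**Crossing pairs are removed.** Fix $i\ne l$. Let $u=\delta_{il}/\|\delta_{il}\|$ and $v_{il}=\Gamma u^{\otimes s}$, so that $\|v_{il}\|\le1$. By Lemma 5.2, $\Gamma^\top v_{il}=u^{\otimes s}+V$ with $\|V\|_F\le\kappa(2R)^{-s}$. For a pair of type $(i,l)$,
$$\langle Y_{ab},v_{il}\rangle=\operatorname{Re}\big(\|\delta_{il}\|+\langle u,W\rangle\big)^s+\operatorname{Re}\langle V,\zeta_{ab}^{\otimes s}\rangle.$$

By Fact 2.2, $|\langle u,W\rangle|\le\|\delta_{il}\|/(10s)$ except with probability $e^{-\Omega(\Delta/s)}=k^{-\omega(1)}$. On this event the first term is at least $0.89(\Delta/\sqrt2)^s$. By (5.2), the second term is at most $1$ in absolute value except with probability $\kappa^2$.

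So with probability $1-o(1)$, all but $\kappa n^2$ crossing pairs satisfy $\langle Y_{ab},v_{il}\rangle\ge(\Delta/2)^s$. Evaluating the constraint in (5.3) at each $v_{il}$ gives
$$\sum_{\rm crossing}w_{ab}\le\kappa n^2+\frac{2k^2}{\kappa}\Big(\frac{24sT}{\Delta}\Big)^{sT}n^2\le2\kappa n^2. \tag{5.5}$$

**Rounding.** Let $I_1,\dots,I_k$ be the true clusters. With probability $0.99$, the following all hold:

- each cluster has at least $n/2k$ points;
- each cluster's empirical mean is within $1/2k$ of its true mean;
- the second-moment matrix of the whole sample has norm $O(R^2)$.

Set $w_{aa}=1$ and $\epsilon=(kR)^{-10}$. By (5.4) and (5.5), all but $\epsilon n$ rows of $w$ are within $\ell_1$-distance $\epsilon n$ of the indicator of their own cluster. Call these rows *good*.

Call a row *popular* if more than $\epsilon n$ rows lie within $2\epsilon n$ of it. Every good row is popular, and every popular row is within $3\epsilon n$ of some $\mathbf 1_{I_i}$. A maximal family of popular rows at mutual distance above $6\epsilon n$ therefore contains exactly one row per cluster.

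For each such row, output the corresponding weighted average of the samples. By Cauchy–Schwarz, it is within $O(kR\sqrt\epsilon)\le1/2k$ of the empirical mean of its cluster. ∎

## A Proof of Lemma 4.1

We start from random Gaussian points, as in [DKPZ23]. To keep the weights equal, we move the points along a polynomial gradient field, in the spirit of [BRV13].

Let $g_1,\dots,g_k$ be independent standard Gaussians. Since $d\ge\log^{10}k$, with probability $1-o(1)$ all their norms are $(1+o(1))\sqrt d$ and all their pairwise distances are $(\sqrt2+o(1))\sqrt d$.

Let $h_\alpha=\mathrm{He}_\alpha/\sqrt{\alpha!}$ for $1\le|\alpha|\le r$. For a coefficient vector $z$, define
$$y_i(z)=g_i+\sum_\beta\frac{z_\beta}{|\beta|}\nabla h_\beta(g_i),\qquad G(z)=\Big(\frac1k\sum_ih_\alpha(y_i(z))\Big)_\alpha.$$
We have $\mathbb E\,G(0)=0$. We also have $\mathbb E\,DG(0)=I$, because $\mathbb E\langle\nabla h_\alpha,\nabla h_\beta\rangle=|\alpha|\mathbf 1_{\alpha=\beta}$.

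Take $L=d^{C_1r}$ with $C_1$ a large constant. By Chebyshev's inequality and Fact 2.1, we may fix an outcome in which, in addition,
$$\|G(0)\|\le L/\sqrt k\qquad\text{and}\qquad\|DG(0)-I\|_{\rm op}\le L/\sqrt k.$$
For $\|z\|\le1/L$, the crude bound and Taylor's theorem give
$$\|y_i(z)-g_i\|\le1,\qquad\|G(z)-z\|\le2L/\sqrt k+L\|z\|^2.$$

With $C_0=5C_1$ we have $k\ge64L^4$. So $z\mapsto z-G(z)$ maps the ball of radius $4L/\sqrt k\le1/(2L)$ into itself. Brouwer's theorem gives a point with $G(z)=0$, and the points $y_i(z)$ have the required properties. ∎

## B Proof of Theorem 1.4(a)

We use the relaxation of [HL18], with a tight accounting of the overlaps between clusters. Two results from [KS17] are needed.

**Fact B.1** (consequence of [KS17, Theorem 1.1]). *Fix $t$. Let $x_1,\dots,x_m$ be $m\ge k^{t+1}$ samples from a $2$-Poincaré distribution with mean $\mu$ in dimension at most $k$. With probability $1-k^{-2}$,*
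$$\frac1m\sum_a\langle x_a-\mu,v\rangle^{2t}\preceq O_t(1)\|v\|^{2t}.$$

**Fact B.2** ([KS17, Theorem 5.4] with $t=1$). *If a subset containing at least three quarters of a point set has covariance at most $B^2I$, its mean can be found to error $O(B)$ in polynomial time.*

**Setup.** We have $\mathbb E xx^\top-I=\frac1k\sum_i\mu_i\mu_i^\top$. As in Lemma 5.2, $\mathrm{poly}(d,k)$ samples give a subspace of dimension at most $k$ within distance $1$ of every mean. Project onto this subspace. The separation remains at least $\Delta/2$.

Let $t=\lceil1/(2\gamma)\rceil+1$, draw $n=k^{t+3}$ samples, and put $m=(1-1/k)n/k$. With probability $1-o(1)$, every cluster satisfies $m\le|I_i|\le(1+o(1))m$ and
$$\frac1m\sum_{a\in I_i}\langle x_a-\mu_i,v\rangle^{2t}\preceq B^{2t}\|v\|^{2t},\qquad B=O_t(1). \tag{B.1}$$
Consider the following system in variables $w$ and $z$:
$$w_a^2=w_a,\qquad\sum_aw_a=m,\qquad\frac1m\sum_aw_a\langle x_a-z,v\rangle^{2t}\preceq B^{2t}\|v\|^{2t}. \tag{B.2}$$
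The coefficients of the squares in the last constraint are auxiliary variables.

In time $n^{O(t)}$, find a pseudo-expectation $\tilde{\mathbb E}$ of degree $O(t)$ that satisfies (B.2) and has $\tilde{\mathbb E}w_a\ge1/2k$ for all $a$. One exists: take a random $m$-subset of a random cluster $I_i$, with $z=\mu_i$.

**Overlaps.** Let $\beta_i=\frac1m\sum_{a\in I_i}w_a$. For $i\ne l$, let $v$ be the unit vector along $\mu_i-\mu_l$. For $a\in I_i$ and $b\in I_l$, the following has a sum-of-squares proof:
$$(\Delta/8)^{2t}\le\langle\mu_i-x_a,v\rangle^{2t}+\langle x_a-z,v\rangle^{2t}+\langle z-x_b,v\rangle^{2t}+\langle x_b-\mu_l,v\rangle^{2t}.$$
Multiply by $w_aw_b/m^2$, sum over $a$ and $b$, and apply (B.1) and (B.2). This gives
$$\beta_i\beta_l\le\rho(\beta_i+\beta_l),\qquad\rho=2(8B/\Delta)^{2t}=o(1/k).$$
Summing over $l\ne i$ yields
$$\beta_i(1-\beta_i)\le\rho\,(k\beta_i+1). \tag{B.3}$$

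**Candidates.** Since $\tilde{\mathbb E}\beta_i\ge1/2k$, (B.3) implies $\tilde{\mathbb E}[\beta_i(1-\beta_i)]\le3k\rho\,\tilde{\mathbb E}\beta_i$. By averaging, some $a\in I_i$ satisfies
$$\tilde{\mathbb E}[w_a(1-\beta_i)]\le o(1)\,\tilde{\mathbb E}w_a.$$
For this $a$, the numbers $\tilde{\mathbb E}[w_aw_b]/\tilde{\mathbb E}w_a$ lie in $[0,1]$, sum to $m$, and put mass $o(m)$ outside $I_i$. The set where they exceed $1/2$ thus differs from $I_i$ in $o(m)$ points. Applying Fact B.2 to that set gives a point within $O(B)$ of $\mu_i$. Doing this for every $a$ produces a list containing a good candidate for every mean.

**Validation.** Keep a candidate $z$ if some $w\in[0,1]^n$ of total mass $m$ satisfies the moment constraint in (B.2), with $B$ replaced by a large constant multiple $B'$. For fixed $z$ this is a semidefinite program, and the good candidates pass.

For any candidate that passes, the derivation of (B.3) applies to these fractional weights, again with $\rho=o(1/k)$. Summing over $i$ gives $1-\sum_i\beta_i^2=o(1)$, so some $\beta_i\ge1/2$. By Hölder's inequality, the $w$-weighted mean of $I_i$ is within $O(B')$ of both $z$ and $\mu_i$.

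The surviving candidates therefore form $k$ groups, each within $O_t(1)$ of a true mean. Output one point from each group. ∎
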